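\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pmic}{\Pro_{\mathrm{mic}}}
\newcommand{\Pcan}{\Pro_{\mathrm{can}}}
\newcommand{\Emic}{\Exp_{\mathrm{mic}}}
\newcommand{\Ecan}{\Exp_{\mathrm{can}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The spectral shift between Gibbs ensembles\\ for random graphs with comparable degrees}
\author{Claude}
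\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Partition the $n$ vertices of a random graph into blocks and prescribe the total degree of each block, either exactly (\emph{microcanonical ensemble}) or in expectation (\emph{canonical ensemble}). One block fixes the number of edges, and $n$ blocks fix the degree sequence. For every partition we compute, up to $o(1)$, the canonical minus the microcanonical expectation of the \emph{largest eigenvalue} of the adjacency matrix. We assume that the Lagrange multipliers differ by a bounded amount, and that the edge density $p$ satisfies $np(1-p)\gg\sqrt{\log n/\log\log n}$. For sparse graphs this scale cannot be lowered. The formula extends a theorem of Dionigi, Garlaschelli, den Hollander and Mandjes on constant degrees and on the number of edges, and it covers inhomogeneous degrees in the sparse, intermediate and dense regimes. Under the same assumptions, a non-vanishing shift implies breaking of ensemble equivalence, as these authors hypothesised. The converse fails: there are dense constraints with relative entropy of order $n\log n$ and vanishing shift, and others for which the shift is negative. The proof combines the transfer of estimates between the ensembles with an exact switching identity on hexagons.

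\medskip\noindent
\emph{Key words.} Constrained random graphs; ensemble equivalence; relative entropy; largest eigenvalue; switchings.\\
\emph{MSC2020:} 05C80, 60B20, 60C05.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
When the edges of a graph are independent and not too sparse, the largest eigenvalue $\lambda_1$ of its adjacency matrix $A=(a_{ij})$ can be expanded around that of $\Exp[A]$. This was done for Erd\H{o}s-R\'enyi graphs in \cite{FK,EKYY} and for inhomogeneous graphs in \cite{CCH,DGHHM}. A hard constraint makes the edges dependent. This paper determines how constraints on the degrees change the term of order one in the expansion.

\paragraph{Breaking of ensemble equivalence (BEE).}
A constraint defines two laws on simple graphs with vertex set $[n]$. The microcanonical ensemble $\Pmic$ is uniform on the set $\Gamma$ of graphs that satisfy it. The canonical ensemble $\Pcan$ has maximal entropy among the laws that satisfy it in expectation. One speaks of BEE when the relative entropy $S_n=S_n(\Pmic\,\|\,\Pcan)$ is not $o(n)$. See \cite{SMHG,GHR} for constraints on all the degrees, and \cite{Roc} for constraints on some of them.

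\paragraph{Earlier results on the spectral shift.}
Put
\[
\Delta_n=\Ecan[\lambda_1]-\Emic[\lambda_1],\qquad \Delta_\infty=\lim_{n\to\infty}\Delta_n .
\]
Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} proposed the \emph{working hypothesis} that $\Delta_\infty\ne0$ implies BEE, and that BEE implies $\Delta_\infty\neq0$ for all but exceptional constraints. For edge densities $p$ with $n\min\{p,1-p\}\ge(\log n)^\beta$, $\beta>6$, they showed that $\Delta_n=1-p+o(1)$ when all degrees are fixed at a common value, and $\Delta_n=o(1)$ when the number of edges is fixed. Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH} then treated unequal degrees that diverge on a common scale below $\sqrt n$, and found a shift of $1$ relative to the Chung-Lu model. For a constraint on one subgraph density, the hypothesis was studied in \cite{HM}.

For regular graphs $\lambda_1$ is deterministic, so the first result of \cite{DGHM} needs no microcanonical computation. For unequal degrees, one needs a weighted average of the microcanonical edge probabilities with error $o(1/n)$, as well as the correlations between adjacent edges. We obtain both without the asymptotic enumeration formulas of \cite{BH,LW,IM}.

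\paragraph{Main results.}
Let $k_i$ be the degree of vertex $i$. Partition $[n]$ into $m$ blocks, write $B(i)$ for the block of $i$, and put $b_i=|B(i)|$. Given integers $D_B$ with an even sum, we impose
\begin{equation}\label{constraint}
\sum_{i\in B}k_i=D_B\qquad\text{for every block }B.
\end{equation}
All these data depend on $n$. Put
\[
d_i=\frac{D_{B(i)}}{b_i},\qquad p=\frac{\sum_id_i}{n(n-1)},\qquad d=np(1-p).
\]
In the canonical ensemble the edges are independent, with probabilities determined by
\begin{equation}\label{beta}
p_{ij}=\frac{g_ig_j}{1+g_ig_j}\quad(i\neq j),\qquad p_{ii}=0,\qquad \sum_jp_{ij}=d_i .
\end{equation}
The numbers $\theta_i=\log g_i$ are the Lagrange multipliers. Write $g_+=\max_ig_i$ and $g_-=\min_ig_i$. Our assumptions are:
\begin{itemize}
\item[(A1)] \eqref{beta} has a positive solution with $g_+\le Kg_-$, where $K$ does not depend on $n$.
\item[(A2)] $d/\sqrt{\log n/\log\log n}\to\infty$.
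\end{itemize}
Assumption (A1) holds when all $d_i$ are equal, and when the $p_{ij}$ stay away from $0$ and $1$ (the tame regime of \cite{BH,GHR}). Corollary~\ref{cor}(2) gives a third case.

Let $\lambda$ be the largest eigenvalue of $P=(p_{ij})$, and $v$ its positive unit eigenvector. Put
\[
s_{ij}=p_{ij}(1-p_{ij}),\qquad \sigma_i=\sum_js_{ij},\qquad \bar x_i=\frac1{\sigma_i}\sum_js_{ij}x_j\quad(x\in\mathbb R^n).
\]
Let $u$ be the unique solution of the linear system $u_i+\bar u_i=v_i\bar v_i$, $i\in[n]$ (see Lemma~\ref{lem:det}), and define
\begin{equation}\label{delta}
\delta_i=\frac{\sigma_i\bar v_i^{\,2}}{\lambda}-\frac2{\sigma_i}\sum_js_{ij}\,p_{ij}\,(v_iv_j-u_i-u_j).
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A2)}. Then $\delta_i$ takes a common value $\delta_B$ on each block $B$, $\max_B|\delta_B|=O(1/n)$, and
\begin{equation}\label{shift}
\Ecan[\lambda_1]=\lambda+\frac1\lambda\sum_i\sigma_iv_i^2+o(1),\qquad
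\Delta_n=\sum_B\delta_B+o(1).
\end{equation}
\end{theorem}

Each scalar constraint thus contributes one term to the shift. The first part of \eqref{delta} comes from the suppression of degree fluctuations. The second part comes from the difference between the edge probabilities in the two ensembles. It is negligible for equal degrees and for sparse graphs, so it does not appear in \cite{DGHM,DGHH}.

\begin{corollary}\label{cor}
Assume {\rm(A2)}.\\
{\rm(1)} If all $d_i$ are equal, then $\Delta_n=(1-p)\,m/n+o(1)$.\\
{\rm(2)} If $\max_id_i=O(\min_id_i)$ and $p\to0$, then {\rm(A1)} holds and
\[
\Delta_n=\frac{\sum_BD_B/|B|}{\sum_BD_B}+o(1).
\]
In particular, $\Delta_\infty=1$ when the whole degree sequence is fixed.\\
{\rm(3)} If {\rm(A1)} holds and $p\to1$, then $\Delta_\infty=0$.
\end{corollary}

The cases $m=n$ and $m=1$ of part (1) give the two statements of \cite[Theorem 1.2]{DGHM}, in a wider range of densities. Part (2) shows that the shift $1$ of \cite{DGHH} persists beyond $\sqrt n$, for all comparable degrees that are $o(n)$.

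We turn to the working hypothesis. Put $p_\pm=g_\pm^2/(1+g_\pm^2)$, so that $p_-\le p_{ij}\le p_+$ for $i\ne j$, and
\[
\kappa=1-p_+-2\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .
\]

\begin{theorem}\label{hyp}
{\rm(1)} Under {\rm(A1)--(A2)}, $S_n=o(n\log d)$ implies $\Delta_\infty=0$. In particular, $\Delta_\infty\ne0$ implies BEE.\\
{\rm(2)} If in addition $\liminf\kappa>0$, then $\Delta_n\ge cm/n-o(1)$ for some $c>0$, and $\Delta_n\to0$ if and only if $S_n=o(n\log d)$.\\
{\rm(3)} There are constraints \eqref{constraint} with edge probabilities bounded away from $0$ and $1$ and $S_n\asymp n\log n$ for which $\Delta_\infty<0$, and others for which $\Delta_\infty=0$.
\end{theorem}

The condition in part (2) holds when $\limsup p_+<\frac13$, and for equal degrees when $\limsup p<1$. The negative shift in part (3) arises from fixing the number of edges together with the degrees of a class of high-degree vertices.

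\begin{remark}
The scale in (A2) cannot be lowered. Fix all degrees at a value $k$ with $1\le k\le(1-\varepsilon)\sqrt{\log n/\log\log n}$. Then $\Emic[\lambda_1]=k$. In the canonical ensemble, $\lambda_1^2\ge\max_ik_i\ge(1-o(1))\log n/\log\log n$ with high probability \cite{KS}. Hence $\Delta_n\to\infty$.
\end{remark}

\begin{remark}
Second-order corrections between ensembles go back to Lebowitz, Percus and Verlet \cite{LPV}, who considered a fixed number of constraints. Formula \eqref{shift} is a correction of this kind with up to $n$ constraints. Assumption (A1) excludes heavy-tailed degrees. We also do not decide whether the shift is positive for every tame constraint on the \emph{whole} degree sequence when $\kappa\le0$.
\end{remark}

\paragraph{Outline.}
Section~\ref{sec:ens} collects properties of the ensembles and bounds $S_n$. Section~\ref{sec:transfer} derives rough bounds on $A-P$, starting from the transfer method of \cite{DGHM}. Section~\ref{sec:switch} turns these into sharp moment estimates. Section~\ref{sec:main} proves Theorem~\ref{main} and Corollary~\ref{cor}, and Section~\ref{sec:hyp} proves Theorem~\ref{hyp}.

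\section{Gibbs ensembles for constraints on block degrees}\label{sec:ens}

We assume (A1)--(A2) and take $n$ large. Constants $c,C>0$ may depend on $K$, and $\tO$ hides a fixed power of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. All random variables whose moments we take are bounded by a fixed power of $n$, so such complements contribute negligibly and are omitted. We write $\cQ=[-1,1]^n$. Estimates involving vectors in $\cQ$ are uniform in these vectors.

The solution of \eqref{beta} is unique, by strict convexity of $\theta\mapsto\sum_{i<j}\log(1+\ee^{\theta_i+\theta_j})$. Hence it is constant on blocks. The canonical probability of a graph is proportional to $\prod_ig_i^{k_i}$, which is constant on $\Gamma$. Therefore
\[
\Pmic=\Pcan(\,\cdot\mid\Gamma),\qquad S_n=-\log\Pcan(\Gamma).
\]
Both laws are invariant under permutations of vertices within blocks. By (A1), for $i\neq j$,
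\[
p_{ij}\asymp p,\qquad 1-p_{ij}\asymp1-p,\qquad s_{ij}\asymp d/n .
\]
Put $W=(w_{ij})=A-P$ and $\xi_i=k_i-d_i=\sum_jw_{ij}$. On $\Gamma$, the vector $\xi$ sums to zero over each block.

\begin{lemma}\label{lem:det}
{\rm(a)} $\lambda\asymp np$ and $\max_iv_i/\min_iv_i\le p_+/p_-$, so that $v_i\asymp n^{-1/2}$. Moreover, $x^T(\lambda-P)x\ge c\lambda\|x\|^2$ for $x\perp v$.\\
{\rm(b)} For $f\in\mathbb R^n$, the equation $x+\bar x=f$ has a unique solution, and $\|x\|_\infty\le C\|f\|_\infty$.
\end{lemma}

\begin{proof}
(a) The row sums of $P$ are of order $np$. The bound on $v$ follows from $p_-\sum_{j\ne i}v_j\le\lambda v_i\le p_+\sum_{j\ne i}v_j$. Since $p_{ij}\ge c\lambda v_iv_j$ for $i\neq j$, we have for $x\perp v$
\[
x^T(\lambda-P)x=\frac12\sum_{i,j}\frac{p_{ij}}{v_iv_j}(x_iv_j-x_jv_i)^2\ge c\lambda\|x\|^2 .
\]
(b) Write $\osc(x)=\max_ix_i-\min_ix_i$. Since $s_{ij}/\sigma_i\ge c/n$ for $j\neq i$, we have $\osc(\bar x)\le(1-c)\osc(x)$. Any solution thus satisfies $\osc(x)\le C\|f\|_\infty$ and $2|x_i|\le|f_i|+\osc(x)$. This proves the bound, and hence invertibility.
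\end{proof}

By uniqueness and symmetry, $v$, $u$ and $\delta$ are constant on blocks. The lemma also gives $u_i=O(1/n)$ and $\delta_i=O(1/n)$. The equation for $u$ can be written as
\begin{equation}\label{orth}
\sum_js_{ij}(v_iv_j-u_i-u_j)=0,\qquad i\in[n].
\end{equation}

Passing to the complementary graph replaces $p$ by $1-p$ and $W$ by $-W$. It preserves $S_n$, $d$, $s_{ij}$ and (A1). \emph{From here to the end of Section~\ref{sec:switch} we assume $p\le\frac12$}, so that $d\asymp np$ and $g_i\asymp\sqrt p$.

\begin{lemma}\label{lem:ent}
$c\lfloor m/2\rfloor\log d\le S_n\le Cm\log(nd/m)\le Cn\log d$. In particular, $\Gamma\ne\emptyset$, and $S_n=o(n\log d)$ if and only if $m=o(n)$.
\end{lemma}

We use Gurvits' coefficient inequality \cite{Gur}, in the form of \cite[Theorem 2.7]{CS}. Let $F$ be a real stable polynomial with non-negative coefficients, for instance a product of linear forms with non-negative coefficients. If $F$ has degree at most $N_a$ in $z_a$, then its coefficient of $z^\alpha$ is at least
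\begin{equation}\label{gurvits}
\inf_{z>0}\frac{F(z)}{z^\alpha}\ \prod_a\Pro\big(\mathrm{Bin}(N_a,\alpha_a/N_a)=\alpha_a\big).
\end{equation}
By Stirling's formula, the factor indexed by $a$ is at least $c(1+\min\{\alpha_a,N_a-\alpha_a\})^{-1/2}$. Stable polynomials are also used in \cite{Meh}, to bound $\Pcan(\Gamma)$ for arbitrary degree sequences with an extra factor $\log n$ in the exponent.

\begin{proof}
The $\lfloor m/2\rfloor$ smallest blocks cover at most $n/2$ vertices. Condition on all pairs except those joining these blocks to the remaining vertices. The total degrees of these blocks become independent shifted sums of Bernoulli variables, each with variance at least $cd$. Each has point probabilities $O(d^{-1/2})$, which gives the lower bound.

For the upper bound, orient the complete graph so that any two vertices have at least $n/5$ common out-neighbours and $n/5$ common in-neighbours. A random orientation does this with high probability. For weights $q$ on the arcs, let $\mathrm{out}_B(q)$ and $\mathrm{in}_B(q)$ be the total weights of the arcs with tail, respectively head, in $B$. Since $\sum_B\mathrm{out}_B(P)=\frac12\sum_BD_B$ is an integer, there are $\varepsilon_B\in(-1,1)$ with sum zero such that every $\mathrm{out}_B(P)+\varepsilon_B$ is an integer.

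For $\varepsilon_B>0>\varepsilon_{B'}$, choose $t_{BB'}\ge0$ with row sums $\varepsilon_B$ and column sums $-\varepsilon_{B'}$. Fix one representative in each block, and let $i,i'$ represent $B,B'$. Starting from $P$, move weight $t_{BB'}$ from the arcs $i'\to j$ to the arcs $i\to j$, evenly over the common out-neighbours $j$. Likewise move weight $t_{BB'}$ from the arcs $j\to i$ to the arcs $j\to i'$. After doing this for all pairs $B,B'$, we obtain weights $q$ for which $\mathrm{out}_B(q)$ and $\mathrm{in}_B(q)$ are integers with sum $D_B$. At most $mn$ weights have changed, each by at most $10/n$. Hence $q_{ij}\in(0,1)$, and
\[
I:=\sum_{i\to j}\Big(q_{ij}\log\frac{q_{ij}}{p_{ij}}+(1-q_{ij})\log\frac{1-q_{ij}}{1-p_{ij}}\Big)
\le\sum_{i\to j}\frac{(q_{ij}-p_{ij})^2}{s_{ij}}=O(m/d).
\]

Let $N_B$ be the number of arcs with head in $B$, and take
\[
F=\prod_{i\to j}\big(p_{ij}x_{B(i)}+(1-p_{ij})y_{B(j)}\big),\qquad
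z^\alpha=\prod_Bx_B^{\mathrm{out}_B(q)}y_B^{N_B-\mathrm{in}_B(q)} .
\]
The coefficient of $z^\alpha$ is the canonical probability that $A$ and $q$ have the same out-sums and in-sums. It is therefore at most $\Pcan(\Gamma)$. The arithmetic-geometric mean inequality with weights $q_{ij},1-q_{ij}$ gives $F/z^\alpha\ge\ee^{-I}$. By \eqref{gurvits}, $S_n\le Cm+\sum_B\log(1+D_B)$, and concavity of the logarithm completes the proof.
\end{proof}

\section{Transfer method and a priori bounds}\label{sec:transfer}

By Lemma~\ref{lem:ent}, the transfer principle of \cite{DGHM} takes the form
\begin{equation}\label{transfer}
\Pmic(\mathcal E)\le\ee^{Cn\log d}\,\Pcan(\mathcal E)\qquad\text{for every event }\mathcal E.
\end{equation}
Write $\|W\|$ for the operator norm, $\|W\|_{\infty\to1}=\max_{x,y\in\cQ}x^TWy$ and $\|W\|_{\infty\to2}=\max_{y\in\cQ}\|Wy\|$. Bernstein's inequality, a union bound over $x,y\in\{\pm1\}^n$ and \eqref{transfer} show that, in both ensembles,
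\begin{equation}\label{cut}
\|W\|_{\infty\to1}=O\big(n\sqrt{d\log d}\big)=o(nd)\qquad\text{w.o.p.}
\end{equation}

\subsection{Subgraph probabilities and matrix norms}

Events that involve few vertices are not rare enough for \eqref{transfer}. We treat them by a switching argument of the classical type \cite{McK}, adapted to blocks. Let $G$ denote the random graph.

\begin{lemma}\label{lem:spread}
There are constants $\eta>0$ and $C_0\ge1$ such that, in both ensembles, the event $\mathcal C=\{\|W\|_{\infty\to1}\le\eta nd\}$ satisfies
\[
\Pro(H\subseteq G,\ \mathcal C)\le(C_0p)^{|H|}
\]
for every set $H$ of at most $\eta nd$ edges.
\end{lemma}

\begin{proof}
Only $\Pmic$ needs an argument. By enlarging $C_0$, we may assume $p$ so small that $\max_id_i\le n/8$. For $t\le\eta nd$, let $\Gamma_t(H)$ be the set of graphs in $\Gamma$ that contain $H$ and have $\|W\|_{\infty\to1}\le\eta nd+8t$. Fix $ij\in H$ and $G\in\Gamma_t(H)$.

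Choose $i'\in B(i)$ and $j'\in B(j)$ of degree at most $n/4$. By Markov's inequality there are at least $b_ib_j/4$ choices. Next choose an ordered edge $(l,l')$ of $G\setminus H$ that avoids $i',j'$ and is such that $i'l$ and $j'l'$ are not edges. Each of $l,l'$ ranges over a set of size at least $n/2$, so there are at least $cnd-9\eta nd-2\eta nd\ge cnd/2$ choices when $\eta$ is small. Delete $ij,ll'$ and insert $i'l,j'l'$. The new graph lies in $\Gamma_{t+1}(H\setminus\{ij\})$.

The graph $G$ is determined by the new graph and its ordered edges $(i',l)$, $(j',l')$. For these there are at most $D_{B(i)}D_{B(j)}=O(b_ib_jd^2)$ choices. Hence $|\Gamma_t(H)|\le C_0p\,|\Gamma_{t+1}(H\setminus\{ij\})|$. Iterate, starting from $t=0$.
\end{proof}

With $C_1=2\ee C_0$, a union bound over stars gives
\begin{equation}\label{tail}
\Pro(k_i\ge t,\ \mathcal C)\le(C_1d/t)^t,\qquad t\in\mathbb N .
\end{equation}
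Assumption (A2) implies $d^2\log d/\log n\to\infty$. Hence, for every fixed $\varepsilon>0$,
\begin{equation}\label{maxdeg}
\max_ik_i\le\min\{d(\log n)^2,\varepsilon d^2\}\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:norm}
In both ensembles:\\
{\rm(a)} W.o.p., $\|W\|_{\infty\to2}=\tO(\sqrt{nd})$, $\|W\|=\tO(\min\{d,\sqrt n\})$ and $\|W\|=O(d^2)$.\\
{\rm(b)} For every fixed $\varepsilon>0$, $\Pro(\|W\|>\varepsilon d)=O(d^{-4})$.
\end{lemma}

\begin{proof}
(a) We have $\|W\|\le\max_i(k_i+d_i)$, to which \eqref{maxdeg} applies. Hoeffding's inequality for $x^TWx$, a $\frac14$-net of the unit sphere of size $9^n$, and \eqref{transfer} give $\|W\|=O(\sqrt{n\log n})$ w.o.p.

For $y\in\{\pm1\}^n$ and $z\in\{-n,\dots,n\}^n$, the canonical variance of $z^TWy$ is $O(d\|z\|^2)$. By Bernstein's inequality, a union bound and \eqref{transfer}, w.o.p.\ all such $y,z$ satisfy
\[
|z^TWy|\le C\big(\|z\|\sqrt{nd\log n}+\|z\|_\infty\,n\log n\big).
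\]
Take for $z$ the vector $Wy$ rounded towards zero. Then $z^TWy\ge\|z\|^2$, and $\|z\|_\infty=\tO(d)$ by \eqref{maxdeg}. Thus $\|z\|^2=\tO(nd)$, and $\|Wy\|\le\|z\|+\sqrt n$.

(b) As in \cite{KS}, we treat the vertices of high degree separately. Put $\tau(s)=10+C_1d\sqrt{s/n}$, and let $\eta'>0$ be a small constant. By Lemma~\ref{lem:spread}, the probability that $\mathcal C$ holds and a given set of $s\le\eta'n$ vertices spans at least $t=\lceil s\tau(s)\rceil$ edges is at most
\[
\big(C_1ds^2/(nt)\big)^t\le(s/n)^{t/2}\le(s/n)^{5s}.
\]
There are at most $(\ee n/s)^s$ such sets. So, outside an event of probability $O(n^{-4})$, every set of size $s\le\eta'n$ spans at most $s\tau(s)$ edges.

By repeatedly removing a vertex of smallest degree, any subgraph on at most $s\le\eta'n$ vertices can then be oriented with out-degrees at most $2\tau(s)$. If its maximal degree is at most $k$, its adjacency matrix is $M+M^T$, where $M$ has row sums at most $2\tau(s)$ and column sums at most $k$. As in \cite{Hay}, its norm is therefore at most
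\begin{equation}\label{orient}
2\sqrt{2\tau(s)k}.
\end{equation}

Call $i$ heavy if $k_i>\ee C_1d$. By \eqref{tail}, the expected total degree of the heavy vertices on $\mathcal C$ is $O(n\ee^{-d})$. So, outside a further event of probability $O(d^2\ee^{-d})$, the edges that meet heavy vertices cover at most $n/d^2$ vertices. By \eqref{maxdeg} and \eqref{orient}, their adjacency matrix $A'$ has norm $O(\sqrt\varepsilon\,d)$.

The matrix $W'=W-A'$ has absolute row sums $O(d)$, and $\|W'\|_{\infty\to1}=o(nd)$ by \eqref{cut}. Let $\varepsilon^2\le\eta'$. Split a unit vector as $y+z$, where $y$ keeps the coordinates of modulus at most $1/(\varepsilon\sqrt n)$. Then
\[
\|W'y\|^2\le\|W'y\|_\infty\|W'y\|_1=o(d^2).
\]
The support of $z$ has size at most $\varepsilon^2n$, so \eqref{orient} gives $|z^TW'z|\le C\sqrt{\tau(\varepsilon^2n)d}+C\varepsilon^2d$. Altogether, $\|W\|\le C\sqrt\varepsilon\,d$ outside an event of probability $O(d^{-4})$, with $C$ independent of $\varepsilon$.
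\end{proof}

\subsection{Separable arrays}

For an array $f$ on $[n]^k$, let $\|f\|_*$ be the infimum of $\sum_a|\alpha_a|$ over all representations
\[
f_{i_1\cdots i_k}=\sum_a\alpha_a\,x^{a,1}_{i_1}\cdots x^{a,k}_{i_k},\qquad x^{a,t}\in\cQ .
\]
Call $f$ \emph{separable} if $\|f\|_*=O(1)$. Separability is preserved by sums, entrywise products and averaging over an index. The indicator of $i=j$ is separable, because it equals $\Exp[\epsilon_i\epsilon_j]$ for independent fair signs $\epsilon_i$. Hence so is the indicator that a fixed number of indices are distinct.

For $\alpha_i,\beta_i\ge0$, not both zero, the expansion
\[
\frac1{\alpha_i+\beta_ig_j}=\frac1{\alpha_i+\beta_ig_+}\sum_{r\ge0}\Big(\frac{\beta_ig_+}{\alpha_i+\beta_ig_+}\Big)^r\Big(1-\frac{g_j}{g_+}\Big)^r
\]
and (A1) show that
\begin{equation}\label{sep}
\big\|\big((\alpha_i+\beta_ig_j)^{-1}\big)_{ij}\big\|_*\le K/\min_i(\alpha_i+\beta_ig_+).
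\end{equation}
Consequently the arrays $p_{ij}/p$, $1-p_{ij}$, $s_{ij}/p$ and their reciprocals, all set to zero on the diagonal, are separable.

\subsection{Concentration for a single row}

The next proof resamples two rows of $A$. This device is known from sampling algorithms \cite{Ver} and from random matrix theory \cite{Cook}. For $i\ne l$, let $N_{il}$ be the set of $j\notin\{i,l\}$ adjacent to exactly one of $i,l$. Under $\Pmic$, condition on $N_{il}$ and on all pairs other than those between $\{i,l\}$ and $N_{il}$. Then:
\begin{itemize}
\item[(R1)] Given its size, the set of neighbours of $i$ in $N_{il}$ is uniformly distributed.
\item[(R2)] If $B(i)=B(l)$, then $k_i-k_l$ is a sum of $|N_{il}|$ independent fair signs.
\end{itemize}
Indeed, all the corresponding reassignments of edges preserve \eqref{constraint}.

\begin{lemma}\label{lem:row}
For each deterministic $y\in\cQ$, $\|Wy\|_\infty=\tO(n^{3/4})$ w.o.p.\ under $\Pmic$.
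\end{lemma}

\begin{proof}
Fix $i$. Since $\xi_i$ is the average of $k_i-k_l$ over $l\in B(i)$, (R2) gives $\xi_i=\tO(\sqrt n)$ w.o.p. For $l\ne i$, let $t_l$ be the fraction of $N_{il}$ adjacent to $i$, with $t_l=0$ if $N_{il}=\emptyset$. For $j\neq l$ put
\[
\phi_{lj}=\frac1{(1-t_l)(1-p_{lj})+t_lp_{lj}}=\frac{1+g_lg_j}{1-t_l+t_lg_lg_j}.
\]
By \eqref{sep}, $\|\phi\|_*=O(1/p)$. For $j\notin\{i,l\}$ we have
\[
1_{\{j\in N_{il}\}}(a_{ij}-t_l)=(1-t_l)a_{ij}(1-a_{lj})-t_l(1-a_{ij})a_{lj}.
\]
Substituting $a_{lj}=p_{lj}+w_{lj}$ gives
\begin{equation}\label{rowid}
\phi_{lj}1_{\{j\in N_{il}\}}(a_{ij}-t_l)=a_{ij}-q_{lj}-f_{lj}w_{lj},
\end{equation}
where
\[
q_{lj}=\frac{t_lg_lg_j}{1-t_l+t_lg_lg_j},\qquad f_{lj}=\phi_{lj}\big((1-t_l)a_{ij}+t_l(1-a_{ij})\big).
\]

Let $z$ be either $y$ or the all-one vector. Multiply \eqref{rowid} by $z_j$ and sum over $j\notin\{i,l\}$. The weights $\phi_{lj}$ are fixed by the conditioning in (R1). By Hoeffding's inequality for sampling without replacement, the left side is $\tO(\sqrt n/p)$ for all $l$, w.o.p. Since $\|f\|_*=O(1/p)$, we also have
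\[
\sum_{l\ne i}\Big|\sum_{j\ne i,l}z_jf_{lj}w_{lj}\Big|\le\frac Cp\|W\|_{\infty\to1}.
\]
By \eqref{cut}, w.o.p.\ there is thus an $l$ such that, for both choices of $z$,
\[
\sum_{j\ne i,l}z_j(a_{ij}-q_{lj})=\tO(\sqrt n/p).
\]

The odds of $q_{lj}$ are $t_lg_lg_j/(1-t_l)$, and those of $p_{ij}$ are $g_ig_j$. So the sign of $q_{lj}-p_{ij}$ does not depend on $j$, also when $t_l\in\{0,1\}$. The all-one vector therefore gives
\[
\sum_{j\neq i,l}|q_{lj}-p_{ij}|\le|\xi_i|+\tO(\sqrt n/p).
\]
The choice $z=y$ now yields $(Wy)_i=\tO(\sqrt n/p)$. By \eqref{maxdeg} we also have $(Wy)_i=\tO(np)$, and $\min\{np,\sqrt n/p\}\le n^{3/4}$.
\end{proof}

\section{Switching method and microcanonical moments}\label{sec:switch}

In this section $\Exp=\Emic$ and $\gamma_i=1/(b_i\sigma_i)$.

\begin{proposition}\label{prop}
{\rm(a)} For deterministic $x,y\in\cQ$, $\Exp[(x^TWy)^2]=\tO(nd)$.\\
{\rm(b)} For every deterministic separable array $f$ on $[n]^3$,
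\[
\Exp\sum_{i,j,l}f_{ijl}w_{ij}w_{il}=\sum_{i,j}f_{ijj}s_{ij}-\sum_{i,j,l}\gamma_if_{ijl}s_{ij}s_{il}+o(nd).
\]
{\rm(c)} Let $r$ be a deterministic symmetric separable array with $\sum_js_{ij}r_{ij}=0$ for all $i$. Then
\[
\Exp\sum_{i,j}r_{ij}w_{ij}=2\sum_{i,j}\gamma_is_{ij}p_{ij}r_{ij}+o(n).
\]
\end{proposition}

We use switchings as a discrete integration by parts, as is done for regular graphs in \cite{BHKY}. The product form of the odds in \eqref{beta} allows us to do this around the inhomogeneous matrix $P$. We switch along hexagons rather than quadrilaterals, because the rough bounds of Section~\ref{sec:transfer} then suffice for the term of highest degree.

\subsection{The hexagon identity}

For distinct vertices $i_0,\dots,i_5$, let $e_t=i_ti_{t+1}$, $t\in\mathbb Z_6$. Define
\[
U=\prod_{t\text{ even}}\frac{a_{e_t}}{p_{e_t}}\prod_{t\text{ odd}}\frac{1-a_{e_t}}{1-p_{e_t}},\qquad
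V=\prod_{t\text{ even}}\frac{1-a_{e_t}}{1-p_{e_t}}\prod_{t\text{ odd}}\frac{a_{e_t}}{p_{e_t}},\qquad Z=U-V.
\]
The denominators of $U$ and $V$ are equal, because the odds of the even edges and the odds of the odd edges both have product $\prod_tg_{i_t}$. Let $A^\circ$ be obtained from $A$ by flipping the six pairs $e_t$. This is a degree-preserving bijection from $\{U\ne0\}$ to $\{V\neq0\}$. Hence, for every function $F$,
\begin{equation}\label{ibp}
\Exp[Z\,F(A)]=\Exp\big[U\,(F(A)-F(A^\circ))\big].
\end{equation}

Substitute $a_e/p_e=1+w_e/p_e$ and $(1-a_e)/(1-p_e)=1-w_e/(1-p_e)$, and expand. This gives $U=\sum_TU_T$ and $V=\sum_TV_T$, where $T\subseteq\mathbb Z_6$ and the terms indexed by $T$ are multiples of $\prod_{t\in T}w_{e_t}$. We view $T$ as a set of edges of the hexagon and put $Z_T=U_T-V_T$. Then $U_\emptyset=1$, $Z_\emptyset=0$, and
\begin{equation}\label{low}
Z_{\{t\}}=(-1)^t\frac{w_{e_t}}{s_{e_t}},\qquad
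Z_{\{t-1,t\}}=(-1)^t(p_{e_t}-p_{e_{t-1}})\frac{w_{e_{t-1}}w_{e_t}}{s_{e_{t-1}}s_{e_t}} .
\end{equation}

Let $\langle\cdot\rangle$ denote the average over all distinct $i_0,\dots,i_5$, and let $f$ be a separable array on $[n]^6$. Expand into products the array $f$, the indicator of distinctness, and the coefficients $p/p_e$ and $1/(1-p_e)$. A path with $\ell$ edges has at most $\lceil\ell/2\rceil$ edges of either parity. So $\langle fU_T\rangle$ and $\langle fV_T\rangle$ are linear combinations, with total absolute weight $O(1)$, of products with one factor for each component of $T$. A path with $\ell\le5$ edges gives a factor of the form
\[
\pi_\ell=n^{-\ell-1}p^{-\lceil\ell/2\rceil}\,x^TWX_1W\cdots X_{\ell-1}Wy,
\]
and the full hexagon gives $\pi_6=n^{-6}p^{-3}\,\mathrm{Tr}(X_0W\cdots X_5W)$. Here $x,y\in\cQ$, and the $X_t$ are diagonal matrices of norm at most $1$. A vertex not covered by $T$ gives a factor $n^{-1}\sum_ix_i\in[-1,1]$.

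For $2\le\ell\le5$, the matrix product in $\pi_\ell$ is bounded by $\|W\|_{\infty\to2}^2\|W\|^{\ell-2}$. The trace in $\pi_6$ is bounded by $\|W\|^4\sum_{i,j}w_{ij}^2$, and $\sum_{i,j}w_{ij}^2=O(nd)$ on $\Gamma$. Put $\omega=\min\{d,\sqrt n\}$. By Lemma~\ref{lem:norm}(a), up to powers of $\log n$, the factors $\pi_2,\dots,\pi_6$ are bounded by
\[
\frac1n,\qquad\frac{\omega}{nd},\qquad\frac{\omega^2}{n^2d},\qquad\frac{\omega^3}{n^2d^2},\qquad\frac{\omega^4}{n^2d^2}.
\]
Since $\omega^3\le nd$, the last four are at most $\omega/(nd)$. Together with \eqref{cut} this shows that w.o.p., simultaneously for all $x,y,X_t$,
\begin{equation}\label{pi}
\pi_1=o(1),\qquad \pi_\ell=\tO\Big(\frac1n\Big)\quad(\ell\ge2),\qquad \pi_\ell=\tO\Big(\frac1{d\sqrt n}\Big)\quad(\ell\ge3).
\end{equation}
Because these bounds are simultaneous, they also apply when $f$ is random. In particular,
\begin{equation}\label{U}
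\langle fU\rangle=\langle f\rangle+o(1)\qquad\text{w.o.p.}
\end{equation}

Finally, let $J$ be a deterministic matrix with zero diagonal and zero row sums such that $J/p$ is separable. Put
\[
\cJ(Y)=n(n-1)\langle J_{i_0i_1}Y\rangle .
\]
Thus $\cJ(Y)=O(nd)\langle fY\rangle$ with $f=J/p$. If $J$ and $h$ are symmetric, then the zero row sums show that $\cJ(h_{e_t})$ equals $\sum_{i\neq j}J_{ij}h_{ij}$ times $1$ for $t=0$, times $-1/(n-2)$ for $t=1,5$, and times $2/((n-2)(n-3))$ for $t=2,3,4$. Hence
\begin{equation}\label{alt}
\sum_t(-1)^t\cJ(h_{e_t})=\chi\sum_{i\ne j}J_{ij}h_{ij},\qquad \chi=1+\frac2{n-2}+\frac2{(n-2)(n-3)} .
\end{equation}

\subsection{Proof of Proposition~\ref{prop}(a): linear statistics}

Let $\Lambda=\sup_{x,y\in\cQ}\|x^TWy\|_{L^2}$. Fix $x,y\in\cQ$. By Lemma~\ref{lem:det}(b), there is a vector $z$ with $\|z\|_\infty=O(1)$ such that
\[
r_{ij}=\tfrac12(x_iy_j+x_jy_i)-z_i-z_j
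\]
satisfies $\sum_js_{ij}r_{ij}=0$ for all $i$. Then $x^TWy=L+2z^T\xi$, where $L=\sum_{i,j}r_{ij}w_{ij}$.

The law of $\xi$ is invariant under permutations within blocks, and its block sums vanish. So $\Exp[\xi_i\xi_l]=0$ for $i,l$ in different blocks, and $\Exp[\xi_i\xi_l]=-\Exp[\xi_i^2]/(b_i-1)$ for distinct $i,l$ in one block. By Lemma~\ref{lem:norm}(a),
\[
\Exp[(z^T\xi)^2]\le2\sum_iz_i^2\,\Exp[\xi_i^2]=\tO(nd).
\]

Take $J_{ij}=s_{ij}r_{ij}$. A switching changes $L$ by $O(1)$, and $U\ge0$. Hence \eqref{ibp} and \eqref{U} give $\Exp[L\,\cJ(Z)]=O(nd)$. By \eqref{low} and \eqref{alt},
\[
\cJ(Z)=\chi L+\sum_{|T|\ge2}\cJ(Z_T).
\]
If $T$ contains two adjacent edges, then $\cJ(Z_T)=\tO(d)$ w.o.p., by \eqref{pi}. Otherwise $T$ is a matching with at least two edges. One factor $\pi_1$ has $L^2$-norm $O(\Lambda/(nd))$, and the others are $o(1)$ w.o.p. Thus $\|\cJ(Z)-\chi L\|_{L^2}\le o(1)\Lambda+\tO(d)$, and
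\[
\|L\|_{L^2}^2\le O(nd)+\|L\|_{L^2}\big(o(1)\Lambda+\tO(d)\big).
\]
Taking the supremum over $x,y$ and using $d\le n$, we get $\Lambda\le o(1)\Lambda+\tO(\sqrt{nd})$. This proves (a). \qed

\medskip
Combining (a) with \eqref{pi}, we see that for deterministic $x,y,X_t$,
\begin{equation}\label{piL2}
\|\pi_\ell\|_{L^2}=\tO\big((nd)^{-1/2}\big),\qquad 1\le\ell\le6 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop}(b): adjacent edges}

By linearity, it suffices to treat $f_{ijl}=z_ix_jy_l$, uniformly in $x,y,z\in\cQ$. Write
\[
(Wx)_i=R_i(x)+\bar x_i\xi_i,\qquad R_i(x)=\sum_j(x_j-\bar x_i)w_{ij}.
\]

\paragraph{The centred part.}
Put $M=\sum_iz_iR_i(x)(Wy)_i$. We claim that
\begin{equation}\label{centred}
\Exp[M]=\sum_{i,j}z_is_{ij}(x_j-\bar x_i)y_j+o(nd).
\end{equation}
Take $J_{ij}=z_is_{ij}(x_j-\bar x_i)$ and $F=(Wy)_{i_0}$. On $\{U\ne0\}$ we have $F(A)-F(A^\circ)=y_{i_1}-y_{i_5}$. The zero row sums of $J$ give $\cJ(y_{i_5})=O(d)$. By \eqref{ibp} and \eqref{U},
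\[
\Exp[\cJ(ZF)]=\cJ(y_{i_1}-y_{i_5})+o(nd)=\sum_{i,j}J_{ij}y_j+o(nd).
\]
We now go through the terms $\cJ(Z_TF)$ on the left. By \eqref{low} and the zero row sums, $T=\{0\}$ gives $M$ and $T=\{5\}$ gives $M/(n-2)$.

If $T$ contains two adjacent edges, absorb $F/\|Wy\|_\infty$ into the separable coefficient. By \eqref{pi} and Lemma~\ref{lem:row}, the term is $nd\cdot\tO(n^{3/4}/n)=o(nd)$ w.o.p.

Every other non-empty $T$ is a matching with an edge that avoids $i_0$. This edge gives a factor to which \eqref{piL2} applies. The factor that contains $F$ is either $n^{-1}x'^TWy$ or $(n^2p)^{-1}(Wy)^TXWx'$, with deterministic $x'\in\cQ$ and diagonal $X$ of norm at most $1$. Its $L^2$-norm is $\tO(1)$, by (a) in the first case and by Lemma~\ref{lem:norm}(a) in the second. The remaining factors are bounded w.o.p. By the Cauchy-Schwarz inequality, the term has expectation $\tO(\sqrt{nd})$. This proves \eqref{centred}.

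\paragraph{The degree part.}
We claim that
\begin{equation}\label{degpart}
\Exp\sum_iz_i\xi_i^2=\sum_iz_i\Big(1-\frac1{b_i}\Big)\sigma_i+o(nd).
\end{equation}
By symmetry and linearity, we may assume that $z$ equals a constant $z_B\in[0,1]$ on each block $B$. On $\Gamma$ we have $\sum_{i\in B}\xi_i^2=(2|B|)^{-1}\sum_{i,l\in B}(k_i-k_l)^2$. By (R2), the left side of \eqref{degpart} equals $\Exp[Y^2]$, where $Y\ge0$ and
\[
Y^2=\sum_B\frac{z_B}{2|B|}\sum_{\substack{i,l\in B\\ i\ne l}}\ \sum_{j\ne i,l}(a_{ij}-a_{lj})^2 .
\]
On real symmetric matrices, $Y$ is a seminorm bounded by the Frobenius norm. It is therefore a convex $\sqrt2$-Lipschitz function of $(a_{ij})_{i<j}$. Talagrand's inequality \cite{Tal} states that such a function of independent $[0,1]$-valued variables deviates from its median by more than $t$ with probability at most $4\ee^{-ct^2}$. With \eqref{transfer}, this gives $Y=(\Ecan[Y^2])^{1/2}+O(\sqrt{n\log d})$ w.o.p.\ under $\Pmic$. Since $p_{ij}=p_{lj}$ in every term,
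\[
\Ecan[Y^2]=\sum_iz_i(1-1/b_i)\sigma_i+O(n).
\]
This proves \eqref{degpart}.

\paragraph{Conclusion.}
We have
\[
(Wx)_i(Wy)_i=R_i(x)(Wy)_i+\bar x_iR_i(y)\xi_i+\bar x_i\bar y_i\xi_i^2 .
\]
Multiply by $z_i$, sum over $i$ and take expectations. The middle term is $o(nd)$, by \eqref{centred} with the all-one vector as second argument. By \eqref{centred} and \eqref{degpart}, the other two add up to
\[
\sum_{i,j}z_is_{ij}x_jy_j-\sum_iz_i\sigma_i\bar x_i\bar y_i/b_i+o(nd),
\]
which is (b). \qed

\subsection{Proof of Proposition~\ref{prop}(c): bias of the edge probabilities}

Take $J_{ij}=s_{ij}r_{ij}$ and $L=\sum_{i,j}r_{ij}w_{ij}$. By \eqref{ibp} with $F=1$, we have $\sum_T\Exp[\cJ(Z_T)]=0$.

The single edges contribute $\chi\,\Exp[L]$. A connected $T$ with at least three edges contributes $\tO(\sqrt n)$, by \eqref{pi}. A disconnected $T$ contributes $\tO(1)$, by \eqref{piL2} for two of its components and \eqref{pi} for a possible third.

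There remain the sets $T=\{t-1,t\}$. Averaging over the three vertices not covered by $T$, we get from \eqref{low} that $\cJ(Z_T)=n^{-1}\sum f_{ijl}w_{ij}w_{il}$, where $f$ is separable and $f_{ijj}=0$. By (b), we may replace $w_{ij}w_{il}$ by $-\gamma_is_{ij}s_{il}$ in the expectation, at a cost $o(d)$. Hence
\[
\Exp[\cJ(Z_{\{t-1,t\}})]=-(-1)^t\cJ\big(\gamma_{i_t}(p_{e_t}-p_{e_{t-1}})\big)+o(d).
\]
With $h_{ij}=p_{ij}(\gamma_i+\gamma_j)$, the sum over $t$ is $-\sum_t(-1)^t\cJ(h_{e_t})+o(d)$. By \eqref{alt},
\[
0=\chi\Big(\Exp[L]-\sum_{i,j}J_{ij}h_{ij}\Big)+o(n),
\]
which is (c). \qed

\section{Proof of Theorem~\ref{main}: the spectral shift}\label{sec:main}

We now drop the restriction $p\le\frac12$. Lemmas~\ref{lem:ent} and~\ref{lem:norm} and Proposition~\ref{prop} remain valid, by passing to the complementary graph. In Proposition~\ref{prop}(c) both sides change sign, because $\sum_js_{ij}r_{ij}=0$.

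\subsection{Expansion of the largest eigenvalue}

By independence and by Proposition~\ref{prop}(b), respectively,
\begin{equation}\label{second}
\Ecan\|Wv\|^2=\sum_i\sigma_iv_i^2,\qquad
\Emic\|Wv\|^2=\sum_i\sigma_iv_i^2-\sum_i\frac{\sigma_i\bar v_i^{\,2}}{b_i}+o(d).
\end{equation}
Both are $O(d)$. Clearly $\Ecan[v^TWv]=0$. On $\Gamma$ we have $u^T\xi=0$, because $u$ is constant on blocks. By \eqref{orth}, Proposition~\ref{prop}(c) applies to $r_{ij}=n(v_iv_j-u_i-u_j)$, and gives
\begin{equation}\label{first}
\Emic[v^TWv]=\sum_i\frac2{b_i\sigma_i}\sum_js_{ij}p_{ij}(v_iv_j-u_i-u_j)+o(1).
\end{equation}
Since $\lambda\ge cd$, Theorem~\ref{main} follows from \eqref{second}, \eqref{first} and the next lemma.

\begin{lemma}
Let $\rho=\lambda_1-\lambda-v^TWv-\|Wv\|^2/\lambda$. In both ensembles, $\Exp|\rho|\to0$.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. We always have $|\rho|\le2\|W\|+\|W\|^2/\lambda$, which is $O(d^3)$ w.o.p. By Lemma~\ref{lem:norm}(b), the event $\|W\|>\varepsilon d$ therefore contributes $O(1/d)$.

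Suppose that $\|W\|\le\varepsilon d$. Let $\Pi$ be the projection onto $v^\perp$, and put $h=\Pi Wv$. We have $|\lambda_1-\lambda|\le\varepsilon d$. By Lemma~\ref{lem:det}(a), $\lambda_1-\Pi A\Pi$ is invertible on $v^\perp$, and there
\[
(\lambda_1-\Pi A\Pi)^{-1}=(\lambda-P)^{-1}+O(\varepsilon/\lambda)=\lambda^{-1}+\lambda^{-1}(\lambda-P)^{-1}P+O(\varepsilon/\lambda).
\]
The Schur complement formula gives $\lambda_1=\lambda+v^TWv+h^T(\lambda_1-\Pi A\Pi)^{-1}h$. Moreover, $\|Ph\|\le\|PWv\|$ and
\[
\|Wv\|^2-\|h\|^2=(v^TWv)^2\le\|Wv\|\,\|PWv\|/\lambda .
\]
It follows that
\[
|\rho|\le C\varepsilon\,\frac{\|Wv\|^2}\lambda+C\,\frac{\|Wv\|\,\|PWv\|}{\lambda^2}.
\]
The first term has expectation $O(\varepsilon)$. Each coordinate of $PWv$ has the form $O(p/\sqrt n)\,x^TWy$ with deterministic $x,y\in\cQ$. So $\Exp\|PWv\|^2=\tO(p^2nd)$, by Proposition~\ref{prop}(a) or by independence. By the Cauchy-Schwarz inequality, the second term has expectation $\tO(n^{-1/2})$. Let $n\to\infty$ and then $\varepsilon\downarrow0$.
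\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

(1) Here $p_{ij}=p$, $v_i=n^{-1/2}$ and $u_i=1/(2n)$. Hence $\delta_i=(1-p)/n$.

(2) Put $D=\sum_id_i$. There are $\beta_i=O(p/n)$ such that the array $(d_id_j/D+\beta_i+\beta_j)_{i\ne j}$ has row sums $d_i$, and its entries lie in $(0,1)$. Among the symmetric arrays of edge probabilities with these row sums, the one of maximal entropy is therefore interior. Its Lagrange conditions are \eqref{beta}, so a solution exists.

Suppose that $g_1=g_+$, and let $T=\{1\}\cup\{j:g_1g_j>1\}$. Then $|T|\le2d_1+1$, so $\sum_{j\in T}d_j=O(d^2)=o(nd)$. Consequently
\[
\Big(\sum_{j\notin T}g_j\Big)^2\ge\sum_{i,j\notin T}p_{ij}\ge cnd .
\]
From $d_1\ge\frac12g_1\sum_{j\notin T}g_j$ we get $g_+=O(\sqrt p)$. From $d_i\le ng_+g_i$ we then get $g_-\ge c\sqrt p$. This proves (A1). It also gives $d_i\sim g_i\sum_jg_j$, so that, uniformly in $i\ne j$,
\[
s_{ij}\sim p_{ij}\sim\frac{d_id_j}D,\qquad v_i^2\sim\frac{d_i^2}{\sum_jd_j^2},\qquad \lambda\sim\frac{\sum_jd_j^2}{D}.
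\]
The first part of \eqref{delta} is thus $(1+o(1))\lambda v_i^2/d_i=(1+o(1))d_i/D$, and the second is $O(p/n)$.

(3) By \eqref{orth}, the factor $p_{ij}$ in \eqref{delta} may be replaced by $p_{ij}-1$. Both parts of $\delta_i$ are then $O((1-p)/n)$. \qed

\section{Proof of Theorem~\ref{hyp}: the working hypothesis}\label{sec:hyp}

Theorem~\ref{main} gives $|\Delta_n|\le Cm/n+o(1)$. Part (1) therefore follows from Lemma~\ref{lem:ent}.

\subsection{Proof of Theorem~\ref{hyp}(2): positive shift}

By Theorem~\ref{main} and Lemma~\ref{lem:ent}, it suffices to show that $\delta_i\ge c/n$ for all $i$.

Let $\mu$ be a probability measure on $[n]$, and let $q\in[p_-,p_+]^n$. We first show that
\begin{equation}\label{cov}
\Cov_\mu(q,v)\le\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\mu(v).
\end{equation}
This is trivial if $R=p_+/p_-$ equals $1$. Otherwise, by Lemma~\ref{lem:det}(a), we may rescale $v$ so that its entries lie in $[1,R]$. With $a=\mu(v)$, convexity gives
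\[
\mu\big((v-a)_+\big)\le\frac{(R-a)(a-1)}{R-1}\le a\,\frac{\sqrt R-1}{\sqrt R+1}.
\]
Since $\Cov_\mu(q,v)\le(p_+-p_-)\,\mu((v-a)_+)$, we obtain \eqref{cov}.

Next we show that $u_i$ is, up to $O(n^{-2})$, a non-decreasing function of $\theta_i$. For $t\in[\log g_-,\log g_+]$ and $j\in[n]$, put $q_j(t)=\ee^tg_j/(1+\ee^tg_j)$. Let $\mu_t$ be the probability measure on $[n]$ proportional to $q_j(t)(1-q_j(t))$, and put
\[
\psi(t)=\lambda^{-1}\mu_t(v)\sum_jq_j(t)v_j .
\]
For every $x\in\mathbb R^n$ we have $\frac{\mathrm d}{\mathrm dt}\mu_t(x)=-2\Cov_{\mu_t}(q(t),x)$. Since $q_j'\ge(1-p_+)q_j$, \eqref{cov} gives $\psi'\ge\kappa\psi\ge0$.

If $x_j$ is a non-decreasing function of $\theta_j$, then $\Cov_{\mu_t}(q(t),x)\ge0$, so $\mu_t(x)$ is non-increasing in $t$. Hence the map
\[
x\mapsto\big(\psi(\theta_i)-\mu_{\theta_i}(x)\big)_{i\in[n]}
\]
preserves the closed cone of such vectors. It is a contraction for $\osc$, so modulo constants it has a fixed point in this cone. Adding a suitable constant gives a true fixed point $u^*$. As in Lemma~\ref{lem:det}(b), $\|u^*\|_\infty=O(1/n)$.

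The measure $\mu_{\theta_i}$ is within $O(1/n)$ in total variation of $\nu_i=(s_{ij}/\sigma_i)_j$, and $\psi(\theta_i)=v_i\bar v_i+O(n^{-2})$. So $u^*$ satisfies the equation for $u$ up to $O(n^{-2})$. By Lemma~\ref{lem:det}(b), $\|u-u^*\|_\infty=O(n^{-2})$.

Finally, \eqref{orth} allows us to write
\[
\delta_i=\frac{\sigma_i\bar v_i^{\,2}}\lambda-2v_i\Cov_{\nu_i}(p_{i\cdot},v)+2\Cov_{\nu_i}(p_{i\cdot},u).
\]
Here $\sigma_i\bar v_i\ge(1-p_+)\lambda v_i$ and $\Cov_{\nu_i}(p_{i\cdot},u^*)\ge0$. With \eqref{cov}, we get $\delta_i\ge\kappa v_i\bar v_i-O(n^{-2})\ge c/n$. \qed

\subsection{Proof of Theorem~\ref{hyp}(3): negative and vanishing shift}

Fix a small $\varepsilon>0$. Split the vertices into classes $1$ and $2$, of sizes $n_1,n_2$ with $n_1/n_2\to\varepsilon$. Below, the indices $a,b$ refer to classes. Let $d_1,d_2$ be even integers nearest to the expected degrees that correspond to $(g_1,g_2)=(1,\varepsilon)$. As a function of $(\theta_1,\theta_2)$, the log-partition function divided by $n^2$ converges locally uniformly to a smooth strictly convex function. So \eqref{beta} has a solution for these degrees, and it tends to $(1,\varepsilon)$. In particular, (A1)--(A2) hold.

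Fix $\alpha\in[0,1)$. Let all vertices of class $1$, and $\lfloor\alpha n_2\rfloor$ vertices of class $2$, be singleton blocks. Let the other vertices form one block, and put $D_B=\sum_{i\in B}d_i$. Then $S_n\asymp n\log n$ by Lemma~\ref{lem:ent}. The matrix $P$ does not depend on $\alpha$, and Theorem~\ref{main} gives
\begin{equation}\label{example}
\Delta_\infty=\Phi_1+\alpha\Phi_2,\qquad \Phi_a=\lim_{n\to\infty}n_a\delta_a .
\end{equation}

The equations for $v$ and $u$ reduce to non-degenerate $2\times2$ systems, so the following limits exist:
\[
\hat\lambda=\lim\frac\lambda{n_1},\quad \hat v_a=\lim\sqrt{n_1}\,v_a,\quad
\omega_{ab}=\lim\frac{n_an_bs_{ab}}{n_1^2},\quad r_{ab}=\lim n_1(v_av_b-u_a-u_b).
\]
By \eqref{orth}, $\omega_{11}r_{11}=-\omega_{12}r_{12}=\omega_{22}r_{22}=:\zeta$. Since $r_{11}-2r_{12}+r_{22}=(\hat v_1-\hat v_2)^2$, we find
\[
\zeta=\frac{(\hat v_1-\hat v_2)^2}{\omega_{11}^{-1}+2\omega_{12}^{-1}+\omega_{22}^{-1}} .
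\]
The limiting edge probabilities are $p_{11}=\frac12$, $p_{12}=\varepsilon/(1+\varepsilon)$ and $p_{22}=\varepsilon^2/(1+\varepsilon^2)$. Formula \eqref{delta} becomes
\begin{align*}
\Phi_1&=\frac{\hat\lambda^{-1}(\omega_{11}\hat v_1+\omega_{12}\hat v_2)^2-2\zeta(p_{11}-p_{12})}{\omega_{11}+\omega_{12}},\\
\Phi_2&=\frac{\hat\lambda^{-1}(\omega_{12}\hat v_1+\omega_{22}\hat v_2)^2+2\varepsilon^{-1}\zeta(p_{12}-p_{22})}{\omega_{12}+\omega_{22}} .
\end{align*}

Now let $\varepsilon\downarrow0$. The matrix $\lim_n(\sqrt{n_an_b}\,p_{ab}/n_1)_{a,b}$ tends to $\mathrm{diag}(\frac12,0)$. Hence $\hat\lambda\to\frac12$ and $(\hat v_1,\hat v_2)\to(1,0)$. Also $(\omega_{11},\omega_{12},\omega_{22})\to(\frac14,1,1)$, and so $\zeta\to\frac17$. Therefore
\[
\Phi_1\to\frac45\Big(\frac18-\frac17\Big)=-\frac1{70},\qquad \Phi_2\to\frac12\Big(2+\frac27\Big)=\frac87 .
\]
For a small fixed $\varepsilon$, \eqref{example} thus gives $\Delta_\infty<0$ at $\alpha=0$, and $\Delta_\infty=0$ at $\alpha=-\Phi_1/\Phi_2\in(0,1)$. \qed

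\begin{thebibliography}{99}\small

\bibitem{BH} A. Barvinok and J.A. Hartigan, The number of graphs and a random graph with a given degree sequence, \emph{Random Structures Algorithms} 42 (2013), 301--348.

\bibitem{BHKY} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau, Edge rigidity and universality of random regular graphs of intermediate degree, \emph{Geom. Funct. Anal.} 30 (2020), 693--769.

\bibitem{CCH} A. Chakrabarty, S. Chakraborty and R.S. Hazra, Eigenvalues outside the bulk of inhomogeneous Erd\H{o}s-R\'enyi random graphs, arXiv:1911.08244.

\bibitem{Cook} N.A. Cook, On the singularity of adjacency matrices for random regular digraphs, \emph{Probab. Theory Related Fields} 167 (2017), 143--200.

\bibitem{CS} P. Csikv\'ari and \'A. Schweitzer, Short survey on stable polynomials, orientations and matchings, arXiv:2006.16847.

\bibitem{DGHH} P. Dionigi, D. Garlaschelli, R.S. Hazra and F. den Hollander, Largest eigenvalue of the configuration model and breaking of ensemble equivalence, arXiv:2312.07812.

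\bibitem{DGHHM} P. Dionigi, D. Garlaschelli, R.S. Hazra, F. den Hollander and M. Mandjes, Central limit theorem for the principal eigenvalue and eigenvector of Chung-Lu random graphs, \emph{J. Phys. Complex.} 4 (2023), 015008.

\bibitem{DGHM} P. Dionigi, D. Garlaschelli, F. den Hollander and M. Mandjes, A spectral signature of breaking of ensemble equivalence for constrained random graphs, \emph{Electron. Commun. Probab.} 26 (2021), no.~67.

\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, Spectral statistics of Erd\H{o}s-R\'enyi graphs I: local semicircle law, \emph{Ann. Probab.} 41 (2013), 2279--2375.

\bibitem{FK} Z. F\"uredi and J. Koml\'os, The eigenvalues of random symmetric matrices, \emph{Combinatorica} 1 (1981), 233--241.

\bibitem{GHR} D. Garlaschelli, F. den Hollander and A. Roccaverde, Covariance structure behind breaking of ensemble equivalence in random graphs, arXiv:1711.04273.

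\bibitem{Gur} L. Gurvits, Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications, \emph{Inform. and Comput.} 240 (2015), 42--55.

\bibitem{Hay} T.P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, \emph{Proc. 47th IEEE FOCS} (2006), 39--46.

\bibitem{HM} F. den Hollander and M. Markering, Breaking of ensemble equivalence for dense random graphs under a single constraint, arXiv:2107.04351.

\bibitem{IM} M. Isaev and B.D. McKay, Asymptotic enumeration of graph factors by cumulant expansion, arXiv:2508.18731.

\bibitem{KS} M. Krivelevich and B. Sudakov, The largest eigenvalue of sparse random graphs, \emph{Combin. Probab. Comput.} 12 (2003), 61--72.

\bibitem{LPV} J.L. Lebowitz, J.K. Percus and L. Verlet, Ensemble dependence of fluctuations with application to machine computations, \emph{Phys. Rev.} 153 (1967), 250--254.

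\bibitem{LW} A. Liebenau and N. Wormald, Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph, \emph{J. Eur. Math. Soc.} 26 (2024), 1--40.

\bibitem{McK} B.D. McKay, Subgraphs of random graphs with specified degrees, \emph{Congr. Numer.} 33 (1981), 213--223.

\bibitem{Meh} B. Mehrdad, Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density, arXiv:2611.02191.

\bibitem{Roc} A. Roccaverde, Is breaking of ensemble equivalence monotone in the number of constraints?, arXiv:1807.02791.

\bibitem{SMHG} T. Squartini, J. de Mol, F. den Hollander and D. Garlaschelli, Breaking of ensemble equivalence in networks, \emph{Phys. Rev. Lett.} 115 (2015), 268701.

\bibitem{Tal} M. Talagrand, A new look at independence, \emph{Ann. Probab.} 24 (1996), 1--34.

\bibitem{Ver} N.D. Verhelst, An efficient MCMC algorithm to sample binary matrices with fixed marginals, \emph{Psychometrika} 73 (2008), 705--728.

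\end{thebibliography}

\end{document}
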